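\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\numberwithin{equation}{section}

\def\cF{{\mathcal F}}
\def\cK{{\mathcal K}}
\def\cL{{\mathcal L}}
\def\cN{{\mathcal N}}
\def\cS{{\mathcal S}}
\def\cT{{\mathcal T}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\eps{\epsilon}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\def\br{\mathbf{r}}
\def\bfe{\mathbf{e}}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
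\newtheorem{remark}[theorem]{Remark}

\title{Deep Empirical Risk Minimization out of sample:\\
overlearning reverses time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Feedback actions trained on a fixed set of paths can overlearn: on the training data they do as well as an investor who knows the future. We determine what they do on new data. For smooth convex problems with controllable linear dynamics, the empirical risk minimizers of least complexity, such as deep ReLU networks with the smallest weights, converge at all but the first few dates as the training set grows. The limit is the feedback given by dynamic programming in the \emph{opposite direction of time}. It depends neither on the hypothesis space nor on the law of the data. For strongly convex state costs it is unstable, and the out-of-sample cost is exponential in the maturity. Large networks are not needed for this. In a trading problem with $d$ observed variables, $T$ dates and $n$ paths, linear feedbacks have a sharp threshold at $n=dT$. Above it training is asymptotically optimal, and below it the out-of-sample cost is exponential in $T$. For one asset and quadratic costs, the trained feedback is again the time-reversed optimal one.
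\end{abstract}

\section{Introduction}

A common way to solve a hedging or investment problem is to represent the action at each date by a neural network and to minimize the average cost over a set of training paths \cite{BGTW,HE}. Reppen and Soner \cite{RS} call this \emph{dynamic deep empirical risk minimization}, and they identified its characteristic failure. A feedback uses no future information. Yet large networks can recognize the training paths and reproduce on each of them the actions that are optimal in hindsight. This is \emph{overlearning}.

Their theorem concerns the training set. It shows that the in-sample value is too optimistic, but not that the trained feedback is a poor one. Indeed, an optimal feedback becomes an empirical minimizer after a change in tiny neighborhoods of the training points. So the answer depends on which minimizer is selected. In supervised learning, minimizers of least norm often predict nearly optimally although they fit all the noise \cite{BLLT,BHMM}, or lose only a bounded amount \cite{Mall}. Reppen and Soner argue, with numerical support, that dynamic problems are different. They also ask how overlearning depends on the dimension. The available theory gives error estimates for neural feedbacks \cite{BCSW,HPBL} and shows that suitably regularized backward training generalizes \cite{BCR}. To our knowledge, it does not say what an overlearned feedback is, or what it costs to use one.

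Theorem \ref{t.main} answers this for smooth convex problems with controllable linear dynamics. We use the architecture of deep hedging \cite{BGTW}, with one network for each date, whose inputs are the current state and the observed history. At all but the first few dates, the empirical minimizers of least complexity converge to an explicit limit, which we call the \emph{reversed feedback}. The optimal feedback is computed from the cost of continuing from the current state. The reversed feedback is computed from the cost of having arrived there, and it chooses the action that makes the earlier actions optimal in hindsight. With strongly convex state costs it amplifies every error geometrically. In standard hedging and production problems, whose optimal value is $O(T)$, the limiting out-of-sample cost is therefore exponential in the maturity $T$. For Sobolev kernel machines the same limit is reached by all critical points of bounded loss, as the weight decay vanishes.

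The mechanism is that the networks need to memorize very little. Along a path that is optimal in hindsight, the first actions place in the controlled state everything that matters about the future. All later actions are then a smooth and \emph{noiseless} function of the state and the past. The later networks learn this function, and they generalize perfectly in the sense of supervised learning. On a new path the state carries no knowledge of the future, but they continue to read it as if it did.

Our second group of results concerns the dimension. We consider trading on unpredictable returns with linear feedbacks that see only the current position and $d$ current observations. Theorem \ref{t.threshold} proves a sharp transition when the number of paths $n$ crosses $dT$, although each date has only $O(d)\ll n$ parameters. The threshold is the same under any positive bound on the Lipschitz constants. The main step, Proposition \ref{p.gain}, applies to any training method: a linear feedback with an in-sample profit of order $T$ has an out-of-sample cost exponential in $T$. For one asset and quadratic costs, Theorem \ref{t.limit} finds the limit of the in-sample value, and shows that after the first $n/d$ dates the trained rule is the optimal rule of an investor for whom time runs backward. Imposing stability removes the transition.

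Several ingredients have a history. The cost of arrival is classical in filtering \cite{Mort}, and the anti-stabilizing Riccati solution in linear control \cite{Will}. That optimal paths lie on a graph over the state is a convex instance of the principle behind Mather's graph theorem \cite{Math}. The link between instability and dependence on future noise is known for random dynamical systems \cite{Crau}. In imitation learning it is well understood that a learner may mistake its own past actions for evidence \cite{HJL,Ort}, and hindsight-optimal experts are imitated deliberately in \cite{MFD,Sinc}. Simchowitz, Pfrommer and Jadbabaie \cite{SPJ} prove exponential growth of imitation errors. Their bounds are for specially constructed unknown dynamics and disappear for well-spread data. Here the dynamics are known, the data have full support, and the failure persists with infinitely many paths. In one-period problems, inconsistency of interpolation is proved in \cite{Brand,Sham}, and sample-size transitions in portfolio choice are studied in \cite{KPC}.

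Section \ref{s.problem} sets up the problem and the training. The reversed feedback is constructed in Section \ref{s.reversal} and computed for two examples in Section \ref{s.examples}. Section \ref{s.out} proves the convergence and the out-of-sample bound, and Section \ref{s.dim} treats the dimension. Appendix \ref{a.spaces} verifies our hypothesis for neural networks.

\section{Notation and Conventions}

Actions are taken at the dates $\cT:=\{0,\ldots,T-1\}$. Random processes are written in capital letters and their trajectories in lower case, with $z_{(t)}:=(z_0,\ldots,z_t)$. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Symmetric matrices are ordered as quadratic forms. The positive constants $c,C$ may change from line to line.

The set $\cS$ consists of the smooth maps between Euclidean spaces whose derivatives of each positive order are bounded. It is closed under composition, and its elements are Lipschitz. Gradients of cost functions are taken in the state or the action. We often omit the argument $z$ when it is fixed.

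\section{The Control Problem}
\label{s.problem}

\subsection{Dynamics and Cost}

An uncontrolled process $Z=(Z_0,\ldots,Z_T)$ with values in $\R^d$ generates the filtration $(\cF_t)$. Given $X_0=x_0\in\R^m$ and actions $A_t\in\R^k$, the state follows
\begin{equation}
\label{e.state}
X_{t+1}=FX_t+GA_t+HZ_{t+1},\qquad t\in\cT,
\end{equation}
with fixed matrices $F,G,H$. The cost of the actions $\alpha=(\alpha_t)_{t\in\cT}$ on the trajectory $z$ is
$$
J(\alpha,z):=\sum_{t\in\cT}\big[\psi_t(\alpha_t,z_{(t)})+\varphi_{t+1}(x_{t+1},z_{(t+1)})\big],
$$
where $x$ is the corresponding solution of \eqref{e.state}.

\begin{assumption}[Regularity]
\label{a.reg}
The matrix $F$ is invertible, and for some $1\le\nu<T$ the matrix $[G,FG,\ldots,F^{\nu-1}G]$ has rank $m$. The functions $\psi_t,\varphi_t$ are smooth in all variables, with bounded derivatives of each order at least two. There are $\mu>0$, $\gamma\ge0$ and $K$ such that
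$$
\mu I\le\nabla^2\psi_t\le KI,\qquad \gamma I\le\nabla^2\varphi_t\le KI.
$$
\end{assumption}

\begin{assumption}[Non-degeneracy]
\label{a.nd}
The vector $Z$ has a positive continuous density on $\R^{d(T+1)}$ and finite moments of all orders. For every $(y,p,z_{(T-1)})$, the equation $(\nabla\varphi_T)(y+Hz_T,z)=p$ has a solution $z_T$, which can be chosen bounded on bounded sets.
\end{assumption}

The last condition says that the final shock can move the marginal value of the state anywhere. No Markov or independence property is assumed.

A \emph{feedback} is a sequence $a=(a_t)_{t\in\cT}$ of Lipschitz maps, used through $A^a_t=a_t(X_t,Z_{(t)})$. Its pathwise cost is $\ell(a,Z):=J(A^a,Z)$, its performance is $v(a):=\E[\ell(a,Z)]$, and $v^*:=\inf_a v(a)$.

Since $J(\cdot,z)$ is uniformly convex, it has a unique minimizer $\alpha^*(z)$. We call it the \emph{hindsight optimum} and write $x^*(z)$ for its states. The anticipative value of \cite{RS} is $v^*_{nt}:=\E[J(\alpha^*(Z),Z)]\le v^*$.

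\subsection{Training}

Let $Z^{(1)},Z^{(2)},\ldots$ be independent copies of $Z$, let $\cL_n$ consist of the first $n$ of them, and set
$$
L(a;\cL_n):=\frac1n\sum_{i=1}^n\ell(a,Z^{(i)}).
$$
Each $a_t$ is chosen from a hypothesis space $\cN_t$, equipped with a measure of complexity $\Gamma:\cN_t\to[0,\infty)$.

\begin{assumption}[Hypothesis Spaces]
\label{a.hyp}
There are $C,q>0$ such that the following hold for every $t\in\cT$.
\begin{enumerate}[(a)]
\item Every $h\in\cN_t$ has Lipschitz constant at most $C(1+\Gamma(h))^q$.
\item For every $f:\R^m\times\R^{d(t+1)}\to\R^k$ in $\cS$ there is a constant $C_f$ with this property. On any finite subset of the centered ball of radius $b\ge1$, $f$ agrees with some $h\in\cN_t$ satisfying $\Gamma(h)\le C_fb^q$.
\end{enumerate}
\end{assumption}

Appendix \ref{a.spaces} verifies this for ReLU networks of any fixed depth and arbitrary width, with $\Gamma$ the sum of the squared parameters. It also covers Sobolev kernel machines and the Lipschitz constant itself.

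\begin{definition}
A \emph{trained feedback} $\hat a^n$ is a minimizer of $L(\cdot;\cL_n)$ over $\prod_t\cN_t$ whose total complexity $\sum_t\Gamma(\hat a^n_t)$ exceeds the infimum over all minimizers by at most one.
\end{definition}

This describes training with vanishing weight decay. For networks of fixed and sufficiently large width, add $\lambda$ times the sum of the squared parameters to $L$. Every limit point of the minimizers as $\lambda\downarrow0$ is then a trained feedback.

\section{Time Reversal}
\label{s.reversal}

In this section Assumptions \ref{a.reg} and \ref{a.nd} are in force. We show that from date $\nu$ on, the hindsight optimum is generated by a feedback. For $\nu\le t\le T$, define the \emph{cost of arrival}
$$
U_t(x,z_{(t)}):=\min\Big\{\sum_{s<t}\big[\psi_s(\alpha_s)+\varphi_{s+1}(x_{s+1})\big]\ :\ x_t=x\Big\}.
$$
The constraint is feasible by the rank condition. We call the unique minimizer the \emph{cheapest path to $x$}.

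\begin{definition}
For $\nu\le t<T$, the \emph{reversed feedback} $a^-_t(x,z_{(t)})$ is the unique solution $\alpha$ of
\begin{equation}
\label{e.rev}
\nabla\psi_t(\alpha,z_{(t)})=G^\top F^{-\top}\nabla U_t(x,z_{(t)}).
\end{equation}
\end{definition}

Neither the law of $Z$ nor any cost incurred after the action at date $t$ enters this definition.

\begin{lemma}
\label{l.smooth}
The maps $\alpha^*$, $\nabla U_t$ and $a^-_t$ belong to $\cS$. There is $\Lambda>K$, depending only on $F,G,\nu,K$, such that $\gamma I\le\nabla^2U_t\le\Lambda I$.
\end{lemma}

\begin{proof}
Suppose that $\Psi(w,y)$ is uniformly convex in $w$ and that its full gradient is in $\cS$. Repeated differentiation of $\nabla_w\Psi=0$ shows that the minimizer is in $\cS$ as a function of $y$. Then so is the gradient of the minimum value. This applies directly to $\alpha^*$. It applies to $U_t$, since the actions with $x_t=x$ are an affine function of $(x,z_{(t)})$ plus a free vector $w$ in a fixed subspace. It also applies to the minimizer of $\psi_t(\alpha,z_{(t)})-p\cdot\alpha$, and hence to $a^-_t$.

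The function $U_t-\varphi_t$ is a partial minimum of a convex function, so it is convex in $x$. This gives the lower bound. For the upper bound, fix a linear map that assigns to $e\in\R^m$ a change of the last $\nu$ actions which moves $x_t$ by $e$. Apply this change to the cheapest path to $x$. The resulting cost dominates $U_t(x+e)$, with equality at $e=0$. Only $2\nu$ of its terms depend on $e$, so its Hessian is bounded in terms of $F,G,\nu,K$.
\end{proof}

\begin{lemma}
\label{l.graph}
Let $\nu\le t<T$ and $x'=Fx+G\alpha+Hz_{t+1}$. The cheapest path to $x$ followed by $\alpha$ is the cheapest path to $x'$ if and only if $\alpha=a^-_t(x)$. In that case,
\begin{equation}
\label{e.env}
\nabla U_{t+1}(x')=F^{-\top}\nabla U_t(x)+\nabla\varphi_{t+1}(x').
\end{equation}
In particular, with $\xi_t(z):=(x^*_t(z),z_{(t)})$,
\begin{equation}
\label{e.graph}
\alpha^*_t(z)=a^-_t(\xi_t(z)),\qquad \nu\le t<T.
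\end{equation}
\end{lemma}

\begin{proof}
Dynamic programming forward in time gives
$$
U_{t+1}(x')=\varphi_{t+1}(x')+\min_\alpha\big\{\psi_t(\alpha)+U_t\big(F^{-1}(x'-G\alpha-Hz_{t+1})\big)\big\}.
$$
This minimization is uniformly convex and its first order condition is \eqref{e.rev}. The envelope theorem yields \eqref{e.env}. Finally, the hindsight optimum is the cheapest path to each of its own states, since otherwise its initial part could be improved.
\end{proof}

The left side of \eqref{e.graph} depends on the future, but only through the current state. The next lemma shows that the inputs $\xi_t(Z)$ fill the whole space.

\begin{lemma}
\label{l.support}
Let $\nu\le t<T$. Every bounded set $B\subset\R^m\times\R^{d(t+1)}$ is contained in the image under $\xi_t$ of a bounded set. Moreover, there is $c_B>0$ such that
$$
\P(|\xi_t(Z)-\xi|\le\delta)\ge c_B\,\delta^{d(T+1)},\qquad \xi\in B,\ 0<\delta\le1.
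$$
\end{lemma}

\begin{proof}
Given $(x,z_{(t)})\in B$, set $z_s=0$ for $t<s<T$. Take the cheapest path to $x$ and continue it with $a^-$. This determines all actions, and all states up to $x_{T-1}$. By Assumption \ref{a.nd} we may choose $z_T$, bounded uniformly over $B$, so that $\nabla\varphi_T(x_T)=-F^{-\top}\nabla U_{T-1}(x_{T-1})$. By Lemma \ref{l.graph}, this path is the cheapest path to $x_T$, and $\nabla U_T(x_T)=0$. As $U_T$ is convex, the path is the hindsight optimum for $z$. Hence $\xi_t(z)=(x,z_{(t)})$. The estimate follows because $\xi_t$ is Lipschitz and the density of $Z$ is bounded below on bounded sets.
\end{proof}

\begin{lemma}[Instability]
\label{l.unstable}
Suppose that $\gamma>0$ and set $\theta:=\Lambda/(\Lambda-\gamma)>1$. If two state trajectories $x,x'$ follow $a^-$ from date $\nu$ on, with the same $z$, then
$$
|x_T-x'_T|^2\ge\frac{\gamma}{\Lambda}\,\theta^{T-\nu}\,|x_\nu-x'_\nu|^2.
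$$
\end{lemma}

\begin{proof}
Let $\Delta$ denote differences between the two trajectories, and set $D_t:=\Delta\nabla U_t\cdot\Delta x_t$. By Lemma \ref{l.smooth}, $\gamma|\Delta x_t|^2\le D_t\le\Lambda|\Delta x_t|^2$. By \eqref{e.env}, \eqref{e.state} and \eqref{e.rev},
$$
D_{t+1}=D_t+\Delta\nabla\psi_t\cdot\Delta\alpha_t+\Delta\nabla\varphi_{t+1}\cdot\Delta x_{t+1}
\ge D_t+\frac\gamma\Lambda D_{t+1}.
$$
Thus $D_{t+1}\ge\theta D_t$, and the claim follows by iteration.
\end{proof}

The error to be amplified is the part of the hindsight state that cannot be predicted. We measure it by
\begin{equation}
\label{e.sigma}
\sigma^2:=\E\big|Y-\E[Y\,|\,\cF_{\nu-1}]\big|^2,\qquad Y:=x^*_\nu(Z)-HZ_\nu.
\end{equation}
We always have $\sigma>0$. Otherwise, by continuity and the positivity of the density, $x^*_\nu(z)$ would depend only on $z_{(\nu)}$, contradicting Lemma \ref{l.support}.

\section{Examples}
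\label{s.examples}

In both examples $\nu=1$, and the terminal condition in Assumption \ref{a.nd} holds.

\begin{example}[Trading with Price Impact]
\label{ex.trade}
Let $X_t$ be the position in $m$ assets held between the dates $t-1$ and $t$, and let $A_t$ be the trade. Then $F=G=I$ and $H=0$. The price increment $R_t=S_t-S_{t-1}$ consists of the first $m$ coordinates of $Z_t$. The function $\psi_t$ is the trading cost, and
$$
\varphi_t(x,z_{(t)})=g_t(x,z_{(t-1)})-x\cdot r_t,
$$
where $g_t$ penalizes inventory or the distance to a target hedge.

Take one asset, $x_0=0$, $\psi_t(\alpha)=\alpha^2/2$ and $g_t=0$. Then $\alpha^*_t=S_T-S_t$, and \eqref{e.graph} gives
$$
a^-_t=\frac1t\Big(x+\sum_{s<t}S_s\Big)-S_t.
$$
Under this feedback $A_t=(A_0+S_0)-S_t$. The investor treats her first trade as a revelation of the final price and never revises that forecast. The further the price falls, the faster she buys.
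\end{example}

\begin{example}[Production Planning]
\label{ex.prod}
Let $X_t$ be the inventory, $A_t$ the production in excess of mean demand, and $-Z_t$ the centered demand. Then $F=G=H=I$, and we take $\varphi_t=\varphi(x)$ with $\gamma>0$.

Consider one good, $\psi_t(\alpha)=\alpha^2/2$ and $\varphi(x)=\gamma x^2/2$. Then $\Pi_t:=U_t''$ solves $\Pi_1=1+\gamma$ and $\Pi_{t+1}=\gamma+\Pi_t/(1+\Pi_t)$. The reversed feedback is $\Pi_tx$ plus a function of past demand. Define $\rho\in(0,1)$ by
\begin{equation}
\label{e.rho}
\rho+1/\rho=2+\gamma.
\end{equation}
Then $\Pi_t\to1/\rho-1>0$. For independent demands, the stationary optimal feedback is $(\rho-1)x$. So the optimal rule multiplies an excess of inventory by $\rho$ in each period, while the reversed one multiplies it by $1/\rho$.
\end{example}

\begin{lemma}
\label{l.examples}
In either example, let the $Z_t$ be independent with a fixed common law, and let $\gamma>0$. Suppose that $\psi_t=\psi(\alpha)$ and, in Example \ref{ex.trade}, $g_t=g(x)$. Then $|v^*|+|v^*_{nt}|\le CT$ and $\sigma\ge c$, with constants independent of $T$.
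\end{lemma}

\begin{proof}
The cost of period $t$ is at least $-C(1+|z_{t+1}|^2)$, so $v^*_{nt}\ge-CT$. The feedbacks $A_t=0$ and $A_t=-X_t$, respectively, show that $v^*\le CT$.

Here $Y=x_0+\alpha^*_0(Z)$. Vary $z_1$ and keep the other coordinates fixed. Let $V(x)$ be the least cost from $x_1=x$ on, including $g(x)$ or $\varphi(x)$ but not $-x\cdot r_1$. In Example \ref{ex.trade}, $\nabla\psi(\alpha^*_0)+\nabla V(x_0+\alpha^*_0)=r_1$. Also $0\le\nabla^2V\le2KI$, because the next trade can undo a change of $x$. Hence $|\Delta\alpha^*_0|\ge|\Delta r_1|/(3K)$. In Example \ref{ex.prod}, $\nabla\psi(\alpha^*_0)+\nabla V(x_0+\alpha^*_0+z_1)=0$ and $\nabla^2V\ge\gamma I$. Hence $|\Delta\alpha^*_0|\ge\gamma|\Delta z_1|/(K+\gamma)$. Resampling $Z_1$ independently gives $\sigma^2\ge\frac12\E|\Delta\alpha^*_0|^2\ge c$.
\end{proof}

\section{Overlearning Out of Sample}
\label{s.out}

\begin{theorem}
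\label{t.main}
Suppose that Assumptions \ref{a.reg}, \ref{a.nd} and \ref{a.hyp} hold. With probability one, trained feedbacks exist for all $n$, and every sequence $\hat a^n$ of them has the following properties.
\begin{enumerate}[(i)]
\item For $\nu\le t<T$, $\hat a^n_t$ converges to $a^-_t$ uniformly on bounded sets.
\item The in-sample value $L(\hat a^n;\cL_n)$ converges to $v^*_{nt}$. If $\gamma>0$, then
\begin{equation}
\label{e.main}
\liminf_{n\to\infty}\,v(\hat a^n)\ \ge\ v^*_{nt}+\frac{\gamma^2\sigma^2}{4\Lambda}\,\theta^{T-\nu}.
\end{equation}
\end{enumerate}
\end{theorem}

The constants $\Lambda$ and $\theta>1$ do not depend on $T$. In the setting of Lemma \ref{l.examples}, the right side of \eqref{e.main} is therefore at least $c\theta^T-CT$, while $v^*\le CT$. The proof of \eqref{e.main} uses no property of the first $\nu$ networks. The bound remains valid if they are replaced, after training, by any other feedbacks, including optimal ones.

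\begin{remark}[Utility Functions]
Replace the cost by $u(J(\alpha,z),z)$, where $u$ is strictly increasing in its first variable. The hindsight optimum does not change, and neither do the trained feedbacks. So (i) also covers utility maximization with a liability. In the last case of Example \ref{ex.trade}, the trained hedge converges to a rule that ignores the utility function, the law of the prices and the claim to be hedged.
\end{remark}

\subsection{Convergence and Out-of-Sample Cost}

\begin{proof}[Proof of Theorem \ref{t.main}]
\emph{Step 1: the empirical minimizers.} Define $\xi_t$ as in Lemma \ref{l.graph} for all $t\in\cT$. For any feedback, $L(a;\cL_n)\ge\frac1n\sum_iJ(\alpha^*(Z^{(i)}),Z^{(i)})$. By uniqueness of the hindsight optimum and induction on $t$, equality holds exactly when
\begin{equation}
\label{e.interp}
a_t(\xi_t(Z^{(i)}))=\alpha^*_t(Z^{(i)}),\qquad t\in\cT,\ i\le n.
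\end{equation}
Almost surely the $Z^{(i)}_0$ are distinct. Then \eqref{e.interp} has a solution in $\cS$, and by Assumption \ref{a.hyp}(b) also one in $\prod_t\cN_t$. Thus \eqref{e.interp} describes the minimizers, and the law of large numbers gives the in-sample limit. Since \eqref{e.interp} constrains each date separately, $\Gamma(\hat a^n_t)$ is within one of the infimum allowed at date $t$.

\emph{Step 2: proof of (i).} Fix $\nu\le t<T$. As $\xi_t(Z)$ has all moments, the Borel--Cantelli lemma gives $\max_{i\le n}|\xi_t(Z^{(i)})|\le n^{o(1)}$ almost surely. By \eqref{e.graph}, the constraint \eqref{e.interp} asks for agreement with the fixed function $a^-_t\in\cS$. Hence Assumption \ref{a.hyp} shows that $\Gamma(\hat a^n_t)$ and the Lipschitz constant of $\hat a^n_t$ are at most $n^{o(1)}$.

Let $B$ be a centered ball of integer radius and $\delta_n:=n^{-1/(2d(T+1))}$. Cover $B$ by polynomially many balls of radius $\delta_n$ with centers in $B$. By Lemma \ref{l.support}, the probability that a given one contains no training input is at most $\exp(-c_B\sqrt n)$. So almost surely, for large $n$, each point of $B$ is within $2\delta_n$ of a point where $\hat a^n_t=a^-_t$. Therefore $\sup_B|\hat a^n_t-a^-_t|\le n^{o(1)}\delta_n\to0$.

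\emph{Step 3: proof of \eqref{e.main}.} Fix training data for which (i) holds. On a new path $Z$, let $X^n$ be the state under $\hat a^n$, and set $X^*:=x^*(Z)$ and $\Delta_n:=X^n_\nu-X^*_\nu$. Taylor's formula at the minimizer gives
\begin{equation}
\label{e.excess}
\mathcal E_n:=\ell(\hat a^n,Z)-J(\alpha^*(Z),Z)\ge\frac\gamma2\sum_{t=1}^T|X^n_t-X^*_t|^2.
\end{equation}
Let $\widetilde X^n$ start from $X^n_\nu$ and follow $a^-$. Set $c_T:=\gamma^2\theta^{T-\nu}/(2\Lambda)$, fix $M>0$, and take $M'$ with $\gamma M'^2/2\ge c_TM$.

On $\{|Z|\le M',\,|\Delta_n|\le M'\}$, part (i) and induction on $t$ show that $X^n_T-\widetilde X^n_T\to0$ uniformly, with both terms bounded. Since $X^*$ also follows $a^-$, Lemma \ref{l.unstable} and \eqref{e.excess} give $\mathcal E_n\ge c_T|\Delta_n|^2-o(1)$ on this event. On $\{|\Delta_n|>M'\}$, \eqref{e.excess} gives $\mathcal E_n\ge c_TM$. Elsewhere $\mathcal E_n\ge0$. We take expectations and let first $n$ and then $M'$ tend to infinity, obtaining
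$$
\liminf_{n\to\infty}v(\hat a^n)-v^*_{nt}\ge c_T\,\liminf_{n\to\infty}\E\big[|\Delta_n|^2\wedge M\big].
$$
Now $\Delta_n=Y_n-Y$, where $Y$ is as in \eqref{e.sigma} and $Y_n:=X^n_\nu-HZ_\nu$ is $\cF_{\nu-1}$-measurable. Let $Y'$ be a conditionally independent copy of $Y$ given $\cF_{\nu-1}$. By the triangle inequality,
$$
\E\big[|Y-Y'|^2\wedge M\big]\le4\,\E\big[|\Delta_n|^2\wedge M\big].
$$
The left side increases to $2\sigma^2$ as $M\to\infty$, which proves \eqref{e.main}.
\end{proof}

\subsection{Critical Points}

The loss need not be convex in the feedback, so one might hope that local optimization avoids this limit. For kernel machines with small weight decay it does not. Let $\cN_t$ be the Sobolev space $H^s(\R^N;\R^k)$, where $N=m+d(t+1)$ and $s>N/2+1$ is an integer. Let $\Gamma$ be its squared norm.

\begin{proposition}
\label{p.critical}
Suppose that Assumption \ref{a.reg} holds, and fix $\cL_n$ with distinct $Z^{(i)}_0$. For $\lambda>0$, let $a^\lambda$ be a point at which all directional derivatives of $L(a;\cL_n)+\lambda\sum_t\Gamma(a_t)$ vanish. If $L(a^\lambda;\cL_n)$ stays bounded as $\lambda\downarrow0$, then $a^\lambda$ converges in norm to the empirical minimizer of least norm.
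\end{proposition}

The boundedness is automatic for limits of descent methods with a fixed starting point.

\begin{proof}
Let $\xi^i_t$ and $\alpha^i_t$ be the inputs and actions of $a^\lambda$ on the $i$-th path. They are bounded as $\lambda\downarrow0$, because each $J(\cdot,Z^{(i)})$ is uniformly convex. Add a perturbation $w_t$ to the output of $a^\lambda_t$ on that path, and let $\pi^i=(\pi^i_t)_t$ be the gradient of the resulting cost at $w=0$. If $\cK_t$ is the reproducing kernel, criticality means that
$$
a^\lambda_t=\sum_ic^i_t\,\cK_t(\cdot,\xi^i_t),\qquad c^i_t:=-\frac{\pi^i_t}{2n\lambda}.
$$
The kernel is continuous and strictly positive definite, and the points $\xi^i_t$, $i\le n$, are bounded and uniformly separated. So their Gram matrices have bounded inverses. Since $a^\lambda_t(\xi^i_t)=\alpha^i_t$, the coefficients $c^i_t$ are bounded. Consequently $\pi^i=O(\lambda)$, and the derivatives of $a^\lambda_t$ are bounded.

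The perturbation is recovered from the actions by $w_t=\alpha_t-a^\lambda_t(x_t,z_{(t)})$, a map with bounded Jacobian. By the chain rule, $\nabla J(\alpha^i,Z^{(i)})=O(\lambda)$, and so $\alpha^i\to\alpha^*(Z^{(i)})$. The Gram matrices and the coefficients then converge. The limit solves \eqref{e.interp} and lies in the span of the kernels at the data points. This characterizes the solution of least norm.
\end{proof}

\section{The Critical Dimension}
\label{s.dim}

We now turn to hypothesis spaces that are far too small to interpolate at any single date. Consider Example \ref{ex.trade} with $x_0=0$ and independent standard Gaussian vectors $Z_t\in\R^d$, $d\ge m$. The cost is
$$
\ell(a,Z)=\sum_{t\in\cT}\big[\psi(A_t)+g(X_{t+1})-X_{t+1}\cdot R_{t+1}\big].
$$
In this section we only assume that $\psi,g$ are continuous and that, for some $\gamma>0$,
$$
0\le\psi(\alpha)\le K|\alpha|^2,\qquad \frac\gamma2|x|^2\le g(x)\le K|x|^2.
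$$
As in the experiments of \cite{RS}, the observations say nothing about the next return. Here this gives $v^*=0$. Also as in \cite{RS}, a feedback sees only $(t,X_t,Z_t)$. We take it to be linear,
$$
A_t=P_tX_t+B_tZ_t,\qquad M_t:=I+P_t.
$$
The hypothesis space consists of those feedbacks for which all $P_t,B_t$ have operator norm at most a fixed $K_0\in(0,\infty]$.

We keep $m$ fixed and let $T\to\infty$, with $d=d_T$ arbitrary and $n=n_T$ satisfying
\begin{equation}
\label{e.regime}
\frac{n}{dT}\ \to\ \kappa\in(0,\infty).
\end{equation}
A \emph{near-minimizer} $\hat a$ minimizes $L(a):=L(a;\cL_n)$ over the hypothesis space up to a prescribed tolerance $o(T)$.

\begin{theorem}
\label{t.threshold}
On events whose probabilities tend to one, the following hold uniformly over all near-minimizers.
\begin{enumerate}[(i)]
\item If $\kappa>1$, then $L(\hat a)=o(T)$ and $v(\hat a)=o(T)$.
\item If $\kappa<1$, then $L(\hat a)\le-cT$ and $v(\hat a)\ge e^{cT}$ for a constant $c>0$.
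\end{enumerate}
\end{theorem}

\begin{theorem}
\label{t.limit}
Let $m=1$, $\psi(\alpha)=\alpha^2/2$, $g(x)=\gamma x^2/2$ and $\kappa<1$. Let $\rho$ be as in \eqref{e.rho} and $K_0\ge\max\{1,1/\rho-1\}$. On the same events, uniformly over all near-minimizers,
$$
L(\hat a)/T\ \to\ -\rho(1-\kappa)/2.
$$
Moreover, with $\iota:=(1,0,\ldots,0)$, for every $\delta>0$ all but $o(T)$ of the dates $t\in[\kappa T,T)$ satisfy
$$
|P_t-(1/\rho-1)|+|B_t+\iota|\le\delta.
$$
\end{theorem}

The limiting gain $1/\rho-1$ is the one found in Example \ref{ex.prod}. The limiting dynamics $X_{t+1}=X_t/\rho-R_t$ can be written as $X_t=\rho(X_{t+1}+R_t)$. By \eqref{e.square} below, this is the optimal stationary rule of an investor who chooses her positions in reverse order, and who knows $R_t,R_{t+1},\ldots$ when she chooses $X_t$.

\subsection{Estimates}

Let $\bz_t$, $\br_t$ and $\bx_t$ be the matrices whose $n$ rows are the values of $Z_t$, $R_t$ and $X_t$ on the training paths. Then
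$$
\bx_{t+1}=\bx_tM_t^\top+\bz_tB_t^\top.
$$
For $n\times m$ matrices set $\la\bx,\by\ra:=\tr(\bx^\top\by)/n$, with norm $\|\cdot\|$. A \emph{window} is a set $W$ of consecutive dates, and $\bz_W$ is the matrix formed by the blocks $\bz_t$, $t\in W$.

For $N\ge N'$, the $N'$ singular values of an $N\times N'$ standard Gaussian matrix are all within $\sqrt{N'}+u$ of $\sqrt N$, with probability at least $1-2e^{-u^2/2}$ \cite[Theorem II.13]{DS}. Let $\Omega_T$ be the event that this holds with $u=\sqrt{6\ln T}$ for every $\bz_W$, transposed if necessary. Then $\P(\Omega_T)\to1$. \emph{From now on we work on $\Omega_T$ with $T$ large.} All further arguments are deterministic, so they apply to feedbacks that depend on the data.

Set $\eps_l:=\sqrt{dl/n}+\sqrt{6\ln T/n}$, so that $\eps_l\to0$ for fixed $l$. Uniformly in $t$, we have $\|\br_t\|^2\to m$, and $\la\br_t,\br_{t+j}\ra\to0$ for fixed $j\ge1$. Let $\Sigma_t:=\E[X_tX_t^\top]$ be the covariance on a new path. Since $X_t$ is linear in $Z_0,\ldots,Z_{t-1}$,
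\begin{equation}
\label{e.cov}
(1-\eps_t)_+^2\,\Sigma_t\ \le\ \bx_t^\top\bx_t/n\ \le\ (1+\eps_T)^2\,\Sigma_t\ \le\ C\Sigma_t.
\end{equation}
With $Q:=\sum_t\|\bx_t\|^2$ and $V:=2+\sum_t\tr\Sigma_t$, the bounds on $\psi$ and $g$ give
\begin{equation}
\label{e.basic}
L(a)\ge\frac\gamma2Q-\sum_t\la\bx_t,\br_t\ra,\qquad \frac\gamma2(V-2)\le v(a)\le C(V-2).
\end{equation}

Fix a window $W$ of length at most $l$, where $\eps_l\le1/2$. Let $c(\bx):=(\bz_W^\top\bz_W)^{-1}\bz_W^\top\bx$ be the regression coefficients of $\bx$ on $\bz_W$. For $u\in W$, let $c_u(\bx)$ be the $m\times m$ block that multiplies $\br_u$. The singular value bounds and the identity $\bz_W^\top\bx/n-c(\bx)=(\bz_W^\top\bz_W/n-I)c(\bx)$ imply
\begin{equation}
\label{e.coef}
\sum_{u\in W}c_u(\bx)^\top c_u(\bx)\le4\,\bx^\top\bx/n,\qquad
|\la\bx,\br_u\ra-\tr c_u(\bx)|\le5\sqrt m\,\eps_l\|\bx\|.
\end{equation}
The coefficients of $\bz_tB_t^\top$ vanish outside the block $t$. Hence
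\begin{equation}
\label{e.transport}
c_u(\bx_{t+1})=c_u(\bx_t)M_t^\top,\qquad t,u\in W,\ t\ne u,\ t<T.
\end{equation}
Thus, within a window, the state acquires no new knowledge of later returns. It can only amplify what it already holds. The next result quantifies this with a log-determinant argument familiar from stochastic regression \cite{LW}.

\begin{proposition}
\label{p.gain}
For every linear feedback and every $1\le l\le T$ with $\eps_l\le1/2$,
$$
\sum_{t=1}^T\la\bx_t,\br_t\ra\le\frac\gamma4Q+CT\Big(\sqrt{\frac{\ln V}{l}}+\frac{\ln V}{l}+\eps_l^2\Big),
$$
where $C$ depends only on $m,\gamma,\kappa$.
\end{proposition}

\begin{proof}
Split $\{1,\ldots,T\}$ into at most $2T/l$ windows of length at most $l$. Let $W$ be one of them, with first date $s$. Set $w_u:=c_u(\bx_s)$ and $\Phi_t:=M_{t-1}\cdots M_s$, with $\Phi_s=I$. By \eqref{e.transport}, $c_u(\bx_t)=w_u\Phi_t^\top$ for $t\le u$ in $W$.

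On a new path, $X_t-\Phi_tX_s$ is centered and independent of $X_s$. So $\tr(\Phi_t\Sigma_s\Phi_t^\top)\le\tr\Sigma_t<V$. Choose a positive definite $\Sigma\ge\Sigma_s$ with $\tr(\Phi_t\Sigma\Phi_t^\top)\le V$ for all $t\in W$, and define
$$
N_t:=\frac{\Sigma}{V}+\sum_{u\in W,\,u\ge t}w_u^\top w_u,\qquad h_t:=|w_tN_t^{-1/2}|^2.
$$
By \eqref{e.coef}, $\tr(\Phi_tN_t\Phi_t^\top)\le1+4\|\bx_t\|^2$. Therefore
$$
|c_t(\bx_t)|=|w_tN_t^{-1/2}\,N_t^{1/2}\Phi_t^\top|\le\sqrt{h_t}\,(1+2\|\bx_t\|).
$$
The second part of \eqref{e.coef} and Young's inequality now give
\begin{equation}
\label{e.one}
\la\bx_t,\br_t\ra\le\frac\gamma4\|\bx_t\|^2+C\big(\sqrt{h_t}+h_t+\eps_l^2\big).
\end{equation}
On the other hand,
$$
\frac{\det N_{t+1}}{\det N_t}=\det\big(I-N_t^{-1/2}w_t^\top w_tN_t^{-1/2}\big)\le e^{-h_t}.
$$
The matrices $N_t$ end at $\Sigma/V$, and $N_s\le C\Sigma$ by \eqref{e.coef} and \eqref{e.cov}. So $\sum_{t\in W}h_t\le m\ln(CV)\le C\ln V$. We sum \eqref{e.one} over $W$, using the Cauchy--Schwarz inequality for $\sum_t\sqrt{h_t}$, and then over the windows.
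\end{proof}

\begin{corollary}
\label{c.early}
Let $\kappa'<\kappa$. Uniformly over all linear feedbacks and all $s\le\min\{\kappa'T,T\}$,
$$
\sum_{t\le s}\la\bx_t,\br_t\ra\le\frac\gamma4\sum_{t\le s}\|\bx_t\|^2+o(T).
$$
\end{corollary}

\begin{proof}
We may set $M_t=0$ and $B_t=0$ for $t\ge s$, so that the state vanishes after date $s$. The left side is at most $\sqrt{2mTQ}$. This proves the claim when $Q\ge32mT/\gamma^2$. Otherwise \eqref{e.cov} gives $V\le CT$, because $\eps_s\le\sqrt{\kappa'/\kappa}+o(1)$. Then apply Proposition \ref{p.gain} with $l=\lfloor\sqrt T\rfloor$.
\end{proof}

After $n/d$ dates, the observed columns span $\R^n$. The whole future can then be stored in the state.

\begin{lemma}
\label{l.store}
Let $\kappa<\kappa'<1$, $s:=\lfloor\kappa'T\rfloor$, and take any $\rho\in(0,1)$ and $\beta\in(0,1]$. There is a linear feedback with $M_t=I/\rho$ and with all $B_t$ of operator norm at most $\beta$, such that $\|\bx_t\|\le C\rho^{s-t}$ for $t\le s$ and
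$$
\bx_t=\by_t:=\beta\sum_{j=0}^{T-t}\rho^{j+1}\br_{t+j},\qquad s\le t\le T.
$$
Uniformly in $t$, and with $C$ independent of $\beta$,
$$
\|\by_t\|\le C\beta,\qquad \la\by_t,\br_t\ra\to\beta\rho m,\qquad \la\by_{t+1},\br_t\ra\to0.
$$
\end{lemma}

\begin{proof}
The last three assertions follow by dominated convergence in $j$. Let $s':=\lfloor(\kappa+\kappa')T/2\rfloor$. Since $ds'/n$ has a limit larger than one, all $n$ singular values of $\bz_{\{0,\ldots,s'-1\}}$ are between $c\sqrt n$ and $C\sqrt n$. Hence $\by_s=\sum_{t<s'}\bz_tE_t$ for some matrices with $\sum_t|E_t|^2\le C$.

Take $B_t^\top=\rho^{s-1-t}E_t$ for $t<s'$, and $B_t=0$ for $s'\le t<s$. These matrices tend to zero uniformly, as $s-s'\to\infty$. For $t\le s$,
$$
\bx_t=\rho^{s-t}\sum_{j<\min\{t,s'\}}\bz_jE_j.
$$
So $\|\bx_t\|\le C\rho^{s-t}$ and $\bx_s=\by_s$. For $t\ge s$ take $B_tZ_t=-\beta R_t$. Then $\bx_{t+1}=\bx_t/\rho-\beta\br_t$, and $\by$ satisfies the same recursion.
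\end{proof}

\subsection{The Threshold}

\begin{proof}[Proof of Theorem \ref{t.threshold}]
(i) The zero feedback shows that $L(\hat a)\le o(T)$. Corollary \ref{c.early} with $\kappa'=1$ and \eqref{e.basic} give $L(\hat a)\ge\gamma Q/4-o(T)$. Thus $L(\hat a)$ and $Q$ are $o(T)$. As $\eps_T\to\kappa^{-1/2}<1$, \eqref{e.cov} and \eqref{e.basic} yield $v(\hat a)\le CQ=o(T)$.

(ii) Apply Lemma \ref{l.store} with $1/\rho-1\le K_0$ and $\beta\le K_0$. The resulting feedback lies in the hypothesis space, and its loss is at most
$$
(1-\kappa')\,T\,(C\beta^2-\beta\rho m)+o(T).
$$
For small $\beta$ this shows that $L(\hat a)\le-\delta T$ with some $\delta>0$. By \eqref{e.basic} and Proposition \ref{p.gain},
$$
\delta\le C\big(\sqrt{\ln V/l}+\ln V/l+\eps_l^2\big).
$$
Take $l=\lfloor\eta T\rfloor$, so that $\eps_l^2\to\eta/\kappa$. Choose $\eta$ so small that $\eps_l\le1/2$ and $C\eps_l^2\le\delta/2$. Then $\ln V\ge cT$, and \eqref{e.basic} completes the proof.
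\end{proof}

\subsection{The Limiting Feedback}

The additional ingredient is that a scalar state cannot keep a record of past returns while it continues to release future ones.

\begin{proof}[Proof of Theorem \ref{t.limit}]
Set
$$
\ell_t:=\|\bx_{t+1}-\bx_t\|^2+\gamma\|\bx_t\|^2-2\la\bx_t,\br_t\ra,\qquad
\bfe_t:=\bx_t-\rho(\bx_{t+1}+\br_t).
$$
Then $2L=\sum_{t<T}\ell_t+\gamma\|\bx_T\|^2-2\la\bx_T,\br_T\ra$, and the sum of the last two terms is at least $-C$. Expanding the squares and using \eqref{e.rho} gives
\begin{equation}
\label{e.square}
\ell_t=\frac{\|\bfe_t\|^2}{\rho}+(1-\rho)\big(\|\bx_{t+1}\|^2-\|\bx_t\|^2\big)-\rho\|\br_t\|^2-2\rho\la\bx_{t+1},\br_t\ra.
\end{equation}

\emph{Step 1: upper bound.} The feedback of Lemma \ref{l.store} with $\beta=1$ has $\bfe_t=0$ for $t\ge s$. By \eqref{e.square}, it has $2L\le-\rho(1-\kappa')T+o(T)$. As $\kappa'>\kappa$ is arbitrary,
\begin{equation}
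\label{e.upper}
2L(\hat a)\le-\rho(1-\kappa)T+o(T).
\end{equation}
Since $L\ge\gamma Q/2-\sqrt{2TQ}$, near-minimizers also satisfy $Q\le CT$.

\emph{Step 2: lower bound.} We claim that, uniformly over linear feedbacks with $Q\le CT$,
\begin{equation}
\label{e.lower}
2L(a)\ge-\rho(1-\kappa)T+\sum_{\kappa T\le t<T}\min\{\rho,\|\bfe_t\|^2/\rho\}-o(T).
\end{equation}
Both sides are continuous in the coefficients. After enlarging $C$, we may therefore assume that every $M_t\ne0$.

Fix $\eta\in(0,\kappa)$ and $l:=\lceil\eta^{-3}\rceil$. In this step $C$ does not depend on $\eta$. Among the $l$ largest integers below $(\kappa-\eta)T$, choose $s$ with $\sum_{j\ge0}\|\bx_{s+jl}\|^2\le Q/l$. By Corollary \ref{c.early}, $\sum_{t<s}\ell_t\ge-o(T)$. Split $\{s,\ldots,T-1\}$ into windows starting at $s,s+l,\ldots$. In one such window $W$, set
$$
p_t:=\sum_{u\in W,\,u<t}c_u(\bx_t)^2,\qquad f_t:=\sum_{u\in W,\,u\ge t}c_u(\bx_t)^2.
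$$
These measure the dependence of the state on past and on future returns. By \eqref{e.coef} and \eqref{e.transport}, $p_t+f_t\le4\|\bx_t\|^2$ and, for $t\in W$,
\begin{equation}
\label{e.pf}
p_{t+1}=M_t^2p_t+c_t(\bx_{t+1})^2,\qquad f_{t+1}=M_t^2\big(f_t-c_t(\bx_t)^2\big).
\end{equation}
Let $\tau$ be the first $t\in W$ with $p_{t+1}>\eta^2f_{t+1}$, and $\tau=\infty$ if there is none.

For $t<\tau$ in $W$, \eqref{e.pf} gives $|c_t(\bx_{t+1})|\le2\eta\|\bx_{t+1}\|$. As $\eps_l\to0$, \eqref{e.coef} and \eqref{e.square} imply
$$
\ell_t\ge\frac{\|\bfe_t\|^2}{\rho}-\rho+(1-\rho)\big(\|\bx_{t+1}\|^2-\|\bx_t\|^2\big)-C\eta\big(1+\|\bx_{t+1}\|^2\big).
$$

For $t>\tau$ in $W$ we have $p_t>0$. With $h_t:=c_t(\bx_t)^2/p_t$, \eqref{e.pf} gives $f_{t+1}/p_{t+1}\le f_t/p_t-h_t$. So these $h_t$ sum to at most $\eta^{-2}$. Also $|\la\bx_t,\br_t\ra|\le(2\sqrt{h_t}+5\eps_l)\|\bx_t\|$, which implies $\ell_t\ge-C(h_t+\eta)$. At $t=\tau$ we use $\ell_t\ge-C$. Adding the three cases,
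$$
\sum_{t\in W}\ell_t\ge\sum_{t\in W}\Big[\min\{\rho,\|\bfe_t\|^2/\rho\}-\rho-C\eta\big(1+\|\bx_{t+1}\|^2\big)\Big]-\|\bx_{\min W}\|^2-\frac{C}{\eta^2}.
$$
There are at most $\eta^3T+1$ windows. Summing over them gives \eqref{e.lower} with an extra error $C\eta T$. As $\eta$ is arbitrary, the claim follows.

Together, \eqref{e.upper} and \eqref{e.lower} give the limit of $L(\hat a)/T$, and
\begin{equation}
\label{e.small}
\sum_{\kappa T\le t<T}\min\{1,\|\bfe_t\|^2\}=o(T).
\end{equation}

\emph{Step 3: the coefficients.} Fix a large integer $j$ and a small $\eta>0$. By \eqref{e.small} and $Q\le CT$, all but $CT/j^2+o(T)$ of the dates $t\in[\kappa T,T-j]$ satisfy $\|\bx_{t+j}\|\le j$ and $\|\bfe_{t+i}\|\le\eta$ for $0\le i<j$. For such $t$, iterate the definition of $\bfe$ to get
$$
\bx_t=\sum_{i<j}\rho^{i+1}\br_{t+i}+\rho^j\bx_{t+j}+\sum_{i<j}\rho^i\bfe_{t+i}.
$$
Thus $\|\bx_t\|\le C$, and in the window $\{t,\ldots,t+j-1\}$,
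$$
c_{t+1}(\bx_t)\ge\rho^2-2j\rho^j-2\eta/(1-\rho)\ge\rho^2/2.
$$
Apply $c_{t+1}$ to the identity $\bfe_t=(1-\rho M_t)\bx_t-\rho\,\bz_t(B_t+\iota)^\top$. The last term drops out, and we obtain $|1-\rho M_t|\le4\eta/\rho^2$. The same identity then gives $|B_t+\iota|\le C\eta$. Here $C$ does not depend on $j$ or $\eta$, so it remains to take $\eta$ small and let $j\to\infty$.
\end{proof}

\subsection{Stable Feedbacks}

A bound on the Lipschitz constants does not move the threshold. A contraction condition on the closed loop raises the admissible dimension from $n/T$ to any $d=o(n)$.

\begin{proposition}
\label{p.stable}
Replace \eqref{e.regime} by $(d+\ln T)/n\to0$. Take as hypothesis space the linear feedbacks for which all $M_t$ have operator norm at most a fixed $\bar\rho<1$. Then $v(\hat a)=o(T)$ on $\Omega_T$, uniformly over all near-minimizers.
\end{proposition}

\begin{proof}
The quantities $|\bz_j^\top\br_t|/n$, $j<t$, are bounded, and they tend to zero uniformly for each fixed lag $t-j$. Expanding $\bx_t$ in the past observations gives
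$$
\sum_t\la\bx_t,\br_t\ra\le\sum_{j<t}\bar\rho^{\,t-1-j}\,|B_j|\,|\bz_j^\top\br_t|/n\le o(1)\sum_j|B_j|.
$$
Since $|B_j|\le2\|\bx_{j+1}-\bx_jM_j^\top\|$, we have $\sum_j|B_j|^2\le CQ$. Hence $L(\hat a)\ge\gamma Q/2-o(1)\sqrt{TQ}$. The choice $B_t=0$ shows that $L(\hat a)\le o(T)$, so $Q=o(T)$. Finally, $v(\hat a)\le C\sum_j|B_j|^2=o(T)$.
\end{proof}

\section{Conclusions}

In the problems studied here, overlearning does more than inflate the in-sample value. Training stores the future of each path in the controlled state and learns a rule for reading it back. That rule is dynamic programming in reversed time, and it must be unstable to do its job. For interpolating networks, more data only makes it more accurate. For linear feedbacks, the transition occurs exactly when $dT$ exceeds the number of paths. In both cases the growth of perturbations under the trained feedback reveals the problem, and this growth can be computed without new data.

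The results have limits. Theorem \ref{t.main} uses a separate network for each date, the observed history as an input, and smooth, uniformly convex action costs. Shared networks and proportional transaction costs are not covered. Apart from Proposition \ref{p.critical}, we describe global minimizers or near-minimizers, and we do not claim that early-stopped gradient descent reaches them. The critical case $\kappa=1$ and the threshold for predictable returns remain open.

\begin{thebibliography}{99}
\small

\bibitem{BCR} B.~Baros, S.~N. Cohen, and C.~Reisinger. Mean-field generalisation bounds for learning controls in stochastic environments. arXiv:2508.16001, 2025.

\bibitem{Barr} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39:930--945, 1993.

\bibitem{BLLT} P.~L. Bartlett, P.~M. Long, G.~Lugosi, and A.~Tsigler. Benign overfitting in linear regression. \emph{Proc. Natl. Acad. Sci. USA}, 117:30063--30070, 2020.

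\bibitem{BHMM} M.~Belkin, D.~Hsu, S.~Ma, and S.~Mandal. Reconciling modern machine-learning practice and the classical bias--variance trade-off. \emph{Proc. Natl. Acad. Sci. USA}, 116:15849--15854, 2019.

\bibitem{BCSW} O.~Bokanowski, J.-F. Chassagneux, M.~Scaratti, and X.~Warin. Neural feedback approximation for stochastic control with degenerate diffusions: error estimates and numerical analysis. arXiv:2607.10254, 2026.

\bibitem{Brand} D.~Brandfonbrener, W.~F. Whitney, R.~Ranganath, and J.~Bruna. Offline contextual bandits with overparameterized models. arXiv:2006.15368, 2020.

\bibitem{Brei} L.~Breiman. Hinging hyperplanes for regression, classification, and function approximation. \emph{IEEE Trans. Inform. Theory}, 39:999--1013, 1993.

\bibitem{BGTW} H.~Buehler, L.~Gonon, J.~Teichmann, and B.~Wood. Deep hedging. \emph{Quant. Finance}, 19:1271--1291, 2019.

\bibitem{Crau} H.~Crauel. Non-Markovian invariant measures are hyperbolic. \emph{Stochastic Process. Appl.}, 45:13--28, 1993.

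\bibitem{DS} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces, Vol.~I}, pages 317--366. North-Holland, 2001.

\bibitem{HJL} P.~de~Haan, D.~Jayaraman, and S.~Levine. Causal confusion in imitation learning. In \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem{HE} J.~Han and W.~E. Deep learning approximation for stochastic control problems. arXiv:1611.07422, 2016.

\bibitem{HPBL} C.~Hur\'e, H.~Pham, A.~Bachouch, and N.~Langren\'e. Deep neural networks algorithms for stochastic control problems on finite horizon: convergence analysis. \emph{SIAM J. Numer. Anal.}, 59:525--557, 2021.

\bibitem{KPC} I.~Kondor, G.~Papp, and F.~Caccioli. Analytic solution to variance optimization with no short-selling. arXiv:1612.07067, 2016.

\bibitem{LW} T.~L. Lai and C.~Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Statist.}, 10:154--166, 1982.

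\bibitem{Mall} N.~Mallinar, J.~B. Simon, A.~Abedsoltan, P.~Pandit, M.~Belkin, and P.~Nakkiran. Benign, tempered, or catastrophic: a taxonomy of overfitting. arXiv:2207.06569, 2022.

\bibitem{MFD} A.~Martin, L.~Furieri, F.~D\"orfler, J.~Lygeros, and G.~Ferrari-Trecate. Follow the clairvoyant: an imitation learning approach to optimal control. arXiv:2211.07389, 2022.

\bibitem{Math} J.~N. Mather. Action minimizing invariant measures for positive definite Lagrangian systems. \emph{Math. Z.}, 207:169--207, 1991.

\bibitem{Mort} R.~E. Mortensen. Maximum-likelihood recursive nonlinear filtering. \emph{J. Optim. Theory Appl.}, 2:386--394, 1968.

\bibitem{Ort} P.~A. Ortega et al. Shaking the foundations: delusions in sequence models for interaction and control. arXiv:2110.10819, 2021.

\bibitem{RS} A.~M. Reppen and H.~M. Soner. Deep empirical risk minimization in finance: looking into the future. \emph{Math. Finance}, 33:116--145, 2023.

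\bibitem{Sham} O.~Shamir. The implicit bias of benign overfitting. In \emph{Conference on Learning Theory}, 2022.

\bibitem{SPJ} M.~Simchowitz, D.~Pfrommer, and A.~Jadbabaie. The pitfalls of imitation learning when actions are continuous. arXiv:2503.09722, 2025.

\bibitem{Sinc} S.~R. Sinclair et al. Hindsight learning for MDPs with exogenous inputs. In \emph{International Conference on Machine Learning}, 2023.

\bibitem{Will} J.~C. Willems. Least squares stationary optimal control and the algebraic Riccati equation. \emph{IEEE Trans. Automat. Control}, 16:621--634, 1971.

\end{thebibliography}

\appendix

\section{Hypothesis Spaces}
\label{a.spaces}

Let $N=m+d(t+1)$ be the input dimension at date $t$.

\begin{lemma}
Assumption \ref{a.hyp} holds in each of the following cases.
\begin{enumerate}[(i)]
\item $\cN_t$ is the set of Lipschitz maps, and $\Gamma$ is the Lipschitz constant.
\item $\cN_t=H^s(\R^N;\R^k)$ with an integer $s>N/2+1$, and $\Gamma$ is the squared norm.
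\item $\cN_t$ is the set of ReLU networks with a fixed number $D\ge2$ of affine layers and arbitrary finite widths, and $\Gamma(h)$ is the infimum of the sum of the squared weights and biases over all representations of $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Case (i) is immediate. Fix a smooth, compactly supported $\chi$ that equals one on the unit ball. For $f\in\cS$ and $b\ge1$, set $f_b:=f\chi(\cdot/b)$. Its derivatives of any given order, including zero, are bounded by $Cb$, and its support has volume at most $Cb^N$. This proves (b) in case (ii), where (a) is the Sobolev embedding.

In case (iii), the Lipschitz constant is at most the product of the norms of the weight matrices, and hence at most $\Gamma(h)^{D/2}$. For (b) we follow \cite{Barr,Brei}. It suffices to treat a scalar $f$. Integration by parts gives $\int(1+|\omega|^2)|\hat f_b(\omega)|\,d\omega\le Cb^{N+1}$. By Fourier inversion, $f_b$ is a superposition, with weights proportional to $|\hat f_b(\omega)|$, of functions $u(e\cdot\xi)$. Here $e=\omega/|\omega|$ and $u(y)=\cos(|\omega|y+\vartheta(\omega))$ for some phase $\vartheta$. For $|y|\le b$, Taylor's formula reads
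$$
u(y)=u(-b)+u'(-b)(y+b)_++\int_{-b}^bu''(w)\,(y-w)_+\,dw.
$$
So on the ball of radius $b$,
$$
f(\xi)=c_0+\int(e\cdot\xi-w)_+\,\pi(de,dw),\qquad |c_0|+\|\pi\|\le Cb^{N+2},
$$
where $\pi$ is a signed measure on $\{|e|=1,\,|w|\le b\}$ with total variation $\|\pi\|$.

On a finite set of inputs, Carath\'eodory's theorem replaces the integral by a finite sum $\sum_jc_j(e_j\cdot\xi-w_j)_+$ with $\sum_j|c_j|\le\|\pi\|$. Place a factor $\sqrt{|c_j|}$ in each of the two layers. The squared parameters then sum to at most $c_0^2+(2+b^2)\|\pi\|$. Further layers are added through the identity $y=y_+-(-y)_+$. This at most doubles the sum and adds a constant, so the complexity remains polynomial in $b$.
\end{proof}

\end{document}
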